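\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hyp}{\mathsf{NP}\not\subset\mathsf{P/poly}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\atanh}{atanh}
\newtheorem{thm}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Price of Lunch for Doubly Intractable Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

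\begin{abstract}
In a Markov random field, a sufficient statistic determines the posterior but need not make it computable. Johndrow, Pillai and Smith singled out such models as a possible escape from their no-free-lunch theorem, since a subsample of the raw data might make the statistic usable. We determine exactly how much a subsample helps. Take any Gibbs measure of a bounded-degree Ising system and any local statistic, with covariance $I$ and with expected covariance $I_\infty$ given the tail $\sigma$-field. Over models that locally resemble this measure, the best polynomial-time estimator that sees the sufficient statistic and a fraction $\rho$ of the observations has asymptotic covariance $I^{-1}+(I_\infty^{-1}-I^{-1})/\rho$. We also find the smallest attainable total variation distance to the posterior. The lower bounds cover all algorithms, use correctly specified data, and assume only $\hyp$, which is also necessary. In the worst case over graphs, the best efficiency for estimating one external field is exactly $1-m^2$, where $m$ is the spontaneous magnetization of the regular tree.
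\end{abstract}

\maketitle

\section{Introduction}

Subsampling MCMC tries to compute a posterior from a few summaries of the full dataset and a small number of raw observations. Johndrow, Pillai and Smith \cite{JPS} argue that such a method must be slow, or inaccurate, or built on summaries so nearly sufficient that the raw observations could be discarded. They also identify a gap in the last alternative. In some models, inference from the sufficient statistic is intractable although consistent estimation from the raw data is easy \cite{Mon}. There a subsample would be useful for purely computational reasons, and they leave open whether subsampling can then succeed (see Sections 1.3, 4 and 6.2 of \cite{JPS}).

The standard examples are Ising models. Their posteriors are \emph{doubly intractable}, meaning that the likelihood itself contains a normalizing constant that is hard to compute. We answer the question for these models when the parameter has fixed dimension and acts through a local statistic $T$. The answer depends on one matrix,
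\[
D=I_\infty^{-1}-I^{-1},\qquad I=\Cov(T),\qquad I_\infty=\E\Cov(T\mid\text{spins at infinity}).
\]
Theorem \ref{ThmMain} says that reading a fraction $\rho$ of the data in polynomial time adds exactly $D/\rho$ to the Cram\'er--Rao bound. Informally:
\begin{enumerate}
\item If distant spins do not affect the mean of $T$, then the sufficient statistic and any fixed fraction of the data recover the posterior.
\item If they do, then no polynomial-time algorithm recovers the posterior, even from all of the data.
\item In the second case the excess variance is inversely proportional to the number of observations read. With $o(n)$ of the $n$ observations, the worst-case total variation error is $1$.
\end{enumerate}

\subsection{Closest Related Work}

Montanari \cite{Mon} and Bresler, Gamarnik and Shah \cite{BGS} prove hardness when no raw observations are available. Jayakumar et al.\ \cite{Jay} ask which larger sets of statistics permit polynomial-time learning. These papers concern whether the parameter can be learned at all. Computing a posterior is more demanding, because its centre must be located to within $o(n^{-1/2})$.

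Once raw data are allowed, a reduction has to supply genuine samples from a model that it cannot solve. Risteski and Vuong \cite{RV} overcome this obstacle for a different task, that of generating new samples. They use a cryptographic assumption and encode a circuit in the phases of an Ising model. We use an encoding of the same general kind. To our knowledge, the exact formula, its dependence on $\rho$, and its derivation from a worst-case assumption are new.

\subsection{Illustrative Example: One Spin}

Suppose that the only unknown is an extra field $\theta$ at one vertex $o$. The spin $y_o$ has law proportional to $e^{(\theta+h)y_o}$, where $h$ is determined by the rest of the graph. The sufficient statistic estimates $\theta+h$ efficiently, but $h$ is hard to compute.

Raw observations offer a way around $h$. Given the surrounding spins, $y_o$ follows a logistic regression with a computable offset. Now suppose that the rest of the graph has two equally likely phases, which give offsets $\pm\alpha$. At $\theta=0$ the regression has Fisher information $1-\tanh^2\alpha$, while the full model has information $1$. The difference is carried by the observed frequencies of the two phases, and using it requires knowing their relative weight. We show that the graph and the data together need not reveal anything more about this weight in polynomial time.

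\subsection{Literature Review}

Lower bounds for subsampling MCMC \cite{JPS,PSZ} count accesses to the data and give costs that are about linear in $n$. Models with harder likelihoods are listed as an open direction in \cite{PSZ}. For doubly intractable posteriors, the exchange algorithm \cite{MGM} needs exact draws from the model, and its noisy variants \cite{AFEB} are justified by the mixing of an inner chain.

Our upper bound is assembled from classical parts: conditional likelihood \cite{Besag,LJ} and the regression correction used in double sampling \cite{CC}. Particular estimators such as score matching are known to lose efficiency for multimodal models \cite{KHR}. Our lower bound applies to every efficient algorithm and takes the form of H\'ajek's convolution theorem \cite{Hajek,vdV}. It uses the phase gadgets introduced by Sly \cite{Sly}, in the form given in \cite{Cai}, and the minimax method for finding hard distributions \cite{LY,Imp}. See \cite{BKST} for statistical--computational tradeoffs based on $\mathsf{NP}$-hardness in PAC learning.

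\subsection{Paper Guide}

Section \ref{SecNot} sets notation and states the two main applications. Section \ref{SecGen} gives the abstract lower bound and the matching algorithm, and deduces the applications. Sections \ref{SecNon} and \ref{SecEx} contain non-examples and examples, and Section \ref{SecDisc} discusses the limits of the results. The longer proofs are in the appendices.

\section{Notation and Main Applications}\label{SecNot}

\subsection{A Doubly Intractable Setting}

An \emph{Ising system} is a graph with rational couplings $J_{uv}$ and fields $b_v$. It is \emph{$(\Delta,\beta)$-bounded} if all degrees are at most $\Delta$ and all $|J_{uv}|,|b_v|\le\beta$. Throughout, $\Delta\ge3$ and $\beta>0$ is rational.

Fix a finite vertex set $\Lambda_0$ and a statistic $T:\{\pm1\}^{\Lambda_0}\to\mathbb Z^p$ such that $1$ and the coordinates of $T$ are linearly independent. A \emph{model} $M$ is a finite Ising system containing $\Lambda_0$, and $|M|$ is the length of its description. It defines the family
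\[
P_{M,\theta}(y)\propto\exp\Big(\sum_{uv}J_{uv}y_uy_v+\sum_vb_vy_v+\theta\cdot T(y)\Big),\qquad\theta\in\Theta=[-1,1]^p.
\]
The model is known and $\theta$ is not. The data $Y_1,\dots,Y_n$ are independent draws from $P_{M,\theta}$. We write $T_i=T(Y_i)$ and $S_n=\sum_{i\le n}T_i$. Fix a prior with a continuous positive density on $\Theta$. The posterior $\Pi_n$ depends on the data only through $S_n$.

\subsection{Algorithms and Their Errors}\label{SecAlg}

Let $0<\rho\le1$ and $r=\lceil\rho n\rceil$. A \emph{$\rho$-algorithm} receives $(M,n,S_n)$ and may read at most $r$ of the observations, chosen adaptively. It is randomized and runs in time polynomial in $n+|M|$. It may also use polynomially many bits of advice depending on $n$ and $|M|$. It returns an estimate $\hat\theta\in\Theta$ and a histogram $Q$ on $\Theta$, that is, a finite mixture of uniform laws on boxes. For MCMC, $Q$ is the histogram of the run and $r$ counts the distinct observations read during the whole run.

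The data are exchangeable given $S_n$. Answering the $i$th new query with $Y_i$ therefore leaves the joint law of $(S_n,\hat\theta,Q)$ unchanged, and we assume from now on that the algorithm reads exactly $Y_1,\dots,Y_r$.

For a class $\mc C$ of pairs $(M,\theta)$, define
\[
\Err_\rho(\mc C)=\inf_{\rho\text{-algorithms}}\ \sup_{k>0}\ \limsup_{n\to\infty}\ \sup_{(M,\theta)\in\mc C,\ |M|\le n^k}\E\|Q-\Pi_n\|_{\TV}.
\]
For $a\in\R^p$, define $\Risk_{\rho,a}(\mc C)$ in the same way with the loss $n\,(a\cdot(\hat\theta-\theta))^2$. Our answers use the function
\[
\Psi(I,D)=\inf_q\E\|q-\N(Z,I^{-1})\|_{\TV},\qquad Z\sim\N(0,D),
\]
where $q$ ranges over probability measures on $\R^p$. This is the error made in guessing a Gaussian whose centre is itself uncertain. When $p=1$, write $\psi(t)=\Psi(1,t^2)$. By Lemma \ref{LemPsi},
\begin{equation}\label{EqPsi}
\frac1\pi\arctan t\le\psi(t)\le\frac2\pi\arctan\frac t2,\qquad\lim_{t\to\infty}\psi(t)=1.
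\end{equation}

\subsection{Application to an Arbitrary Gibbs Measure}

Let $G$ be a connected, countable, $(\Delta,\beta)$-bounded system containing $\Lambda_0$, and let $\mu$ be any Gibbs measure for $G$ \cite{Geo}. Let $\Lambda_R$ be the set of vertices within distance $R$ of $\Lambda_0$. Let $\mc F_R$ be generated by the spins outside $\Lambda_R$, so that $\mc F_\infty=\bigcap_R\mc F_R$ is the tail $\sigma$-field. For $R\le\infty$, set
\[
I=\Cov_\mu(T),\qquad I_R=\E_\mu\Cov_\mu(T\mid\mc F_R),\qquad D_R=I_R^{-1}-I^{-1},
\]
and write $D=D_\infty$. The matrices $I_R$ are positive definite, and $I_R\uparrow I_\infty$ by backward martingale convergence.

For $R\ge2$, let $\mc N_R$ be the class of pairs $(M,\theta)$ such that:
\begin{enumerate}
\item $M$ is $(\Delta,\beta+1)$-bounded and $\|\theta\|_\infty\le1/R$;
\item $M$ and $G$ induce the same system on the vertices within distance $R$ of $\Lambda_0$;
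\item the marginals of $P_{M,0}$ and $\mu$ on $\Lambda_R$ are within $1/R$ in total variation.
\end{enumerate}
These classes are shrinking neighbourhoods of $(G,\mu)$.

\begin{thm}[The Price of Lunch]\label{ThmMain}
Assume $\hyp$. For every $G,\mu,T$ as above, every $\rho\in(0,1]$ and every $a\in\R^p$,
\[
\lim_{R\to\infty}\Risk_{\rho,a}(\mc N_R)=a^\top\Big(I^{-1}+\frac D\rho\Big)a,\qquad
\lim_{R\to\infty}\Err_\rho(\mc N_R)=\Psi\Big(I,\frac D\rho\Big).
\]
For each finite $R$, the same expressions with $D_R$ in place of $D$ are lower bounds. The upper bounds need neither advice nor the assumption.
\end{thm}

\begin{corollary}\label{CorSmall}
Assume $\hyp$. The limiting posterior error in Theorem \ref{ThmMain} vanishes if and only if $\E_\mu[T\mid\mc F_\infty]$ is constant. If $D_R\ne0$, then every polynomial-time algorithm that reads $o(n)$ observations has error $1$ on $\mc N_R$.
\end{corollary}

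\begin{proof}
We have $I-I_\infty=\Cov_\mu(\E_\mu[T\mid\mc F_\infty])$. Projecting onto a direction $a\ne0$ gives $\Psi(I,D_R/\rho)\ge\psi(t)$ with $t^2=a^\top D_Ra/(\rho\,a^\top I^{-1}a)$. Now use \eqref{EqPsi}, and let $\rho\to0$ for the second claim.
\end{proof}

\subsection{Application to All Graphs of Bounded Degree}

Let $f_\beta(x)=\atanh(\tanh\beta\tanh x)$, and let $x_*$ be the largest fixed point of $x\mapsto(\Delta-1)f_\beta(x)$. This map is increasing, bounded and strictly concave on $[0,\infty)$. So its iterates converge to $x_*$ from any positive starting point, and $x_*>0$ exactly when $(\Delta-1)\tanh\beta>1$. Set
\[
g_*(\Delta,\beta)=f_\beta(x_*),\qquad m=\tanh\big(\Delta\,g_*(\Delta,\beta)\big).
\]
The number $m$ is the spontaneous magnetization of the $\Delta$-regular tree.

Take $T=y_o$, and let $\mc W$ contain all pairs with $M$ $(\Delta,\beta)$-bounded and $|\theta|\le1/2$. Let $\Risk^*_\rho$ be the risk for the loss $n\Var_{M,\theta}(T)(\hat\theta-\theta)^2$, for which the Cram\'er--Rao bound is $1$.

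\begin{thm}[The Worst-Case Price]\label{ThmWorst}
Assume $\hyp$, and let $s=m/\sqrt{1-m^2}$. For all $\Delta,\beta,\rho$,
\[
\Risk_\rho^*(\mc W)=1+s^2/\rho,\qquad\Err_\rho(\mc W)=\psi(s/\sqrt\rho).
\]
In particular, the best polynomial-time efficiency with the full data is $1-m^2$.
\end{thm}

\subsection{Informal Sketch of the Lower Bound}

The exterior of $\Lambda_R$ influences $T$ only through the weights that it gives to the finitely many boundary conditions $\omega$. We build an exterior in which the weight of $\omega$ counts the satisfiable formulas in a long list, each having at most one solution. An observation reveals one solution of one formula. Because the lists are much longer than $n^2$, no formula appears twice, and the counts remain hidden.

An efficient algorithm therefore cannot distinguish a change in the counts from an unannounced reweighting of the boundary conditions. It behaves as if the weights were unknown nuisance parameters, although its input determines them. Classical asymptotic theory then gives the cost of these nuisance parameters.

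\section{General Theorems}\label{SecGen}

\subsection{Cores}

A \emph{core} consists of a finite Ising system on $\Lambda\supset\Lambda_0$, with log-weight $H_\Lambda$, and a finite set $\partial$ of half-edges. Each $e\in\partial$ has an endpoint $v(e)\in\Lambda$ and a real strength $g_e$. We also fix a nonempty set $\Omega\subset\{\pm1\}^\partial$ and weights $w_\omega\in(0,1]$ for $\omega\in\Omega$. These define a law on $\Omega\times\{\pm1\}^\Lambda$,
\[
\nu(\omega,y)\propto w_\omega\exp\Big(H_\Lambda(y)+\sum_{e\in\partial}g_e\,\omega_e\,y_{v(e)}\Big).
\]
For a core, we write $I=\Cov_\nu(T)$, $I_\nu=\E_\nu\Cov_\nu(T\mid\omega)$ and $D_\nu=I_\nu^{-1}-I^{-1}$.

\begin{assumption}\label{AssCore}
For some rational $\bar\beta$ with $(\Delta-1)\tanh\bar\beta>1$, the core is $(\Delta,\bar\beta)$-bounded with half-edges counted in the degrees, and $|g_e|<g_*(\Delta,\bar\beta)$ for all $e\in\partial$.
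\end{assumption}

A \emph{completion} of the core is a $(\Delta,\bar\beta)$-bounded model that contains the system on $\Lambda$ and whose other vertices are joined to $\Lambda$ only along the half-edges.

\subsection{Main Abstract Theorem}

\begin{theorem}[Computational Convolution Theorem]\label{ThmConv}
Suppose that Assumption \ref{AssCore} holds and $\hyp$. There is a constant $k$ such that, for every $\rho$-algorithm, there are random pairs $(M_n,\theta_n)$ along an infinite sequence of $n$ with the following properties.
\begin{enumerate}[(a)]
\item $M_n$ is a completion with $|M_n|\le n^k$. Uniformly over realizations, $\theta_n\to0$ and the marginal of $P_{M_n,0}$ on $\Lambda$ converges to that of $\nu$.
\item For data drawn from $P_{M_n,\theta_n}$,
\[
\sqrt n(\hat\theta-\theta_n)=A_n+B_n+V_n,\qquad A_n=I^{-1}\frac{S_n-n\E_{M_n,\theta_n}T}{\sqrt n},
\]
where $B_n$ is a function of $(M_n,\theta_n,Y_1,\dots,Y_r)$. For all bounded Lipschitz $f$ and $g$,
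\begin{equation}\label{EqIndep}
\E[f(V_n)g(A_n,B_n)]-\E[f(V_n)]\,\E[g(A,B)]\to0,
\end{equation}
where $A\sim\N(0,I^{-1})$ and $B\sim\N(0,D_\nu/\rho)$ are independent.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{AppConv}.
\end{proof}

Here $A$ is the usual statistical error and $B$ is the error forced by limited computation. The algorithm controls only $V_n$, which cannot cancel either of them.

\begin{corollary}\label{CorLower}
Under the same assumptions, for every $\rho$-algorithm there are pairs as in (a) with
\[
\liminf n\,\E(a\cdot(\hat\theta-\theta_n))^2\ge a^\top(I^{-1}+D_\nu/\rho)a,
\]
and pairs as in (a) with $\liminf\E\|Q-\Pi_n\|_{\TV}\ge\Psi(I,D_\nu/\rho)$.
\end{corollary}

\begin{proof}
Every subsequence has a further subsequence along which $(a\cdot V_n,A_n,B_n)$ converges in law, with the first coordinate in $[-\infty,\infty]$. By \eqref{EqIndep}, that coordinate is independent of $(A,B)$ in the limit. Fatou's lemma gives the first claim.

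For the second, apply the theorem to the algorithm that draws $\hat\theta$ from $Q$. Rounding the draw to precision $1/n$ does not affect \eqref{EqIndep}. Pass to a subsequence along which $V_n$ converges in law to some $V\sim q$ in the one-point compactification of $\R^p$. Let $\theta'$ be a draw from $\Pi_n$. By \eqref{EqIndep} and Lemma \ref{LemBvM},
\begin{align*}
(\sqrt n(\hat\theta-\theta_n)-A_n,\ B_n)&\rightsquigarrow(V+B,\ B),\\
(\sqrt n(\theta'-\theta_n)-A_n,\ B_n)&\rightsquigarrow(A',\ B),
\end{align*}
where $A'\sim\N(0,I^{-1})$, and each of $V,A'$ is independent of $B$. The laws on the left are within $\E\|Q-\Pi_n\|_{\TV}$ of each other. The laws on the right are at distance $\E\|q-\N(-B,I^{-1})\|_{\TV}\ge\Psi(I,D_\nu/\rho)$, since mass at infinity cannot help. Total variation is lower semicontinuous under weak convergence, which finishes the proof.
\end{proof}

\subsection{A Matching Algorithm}

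Fix a radius $j$. For a model $M$, let $\Lambda_j$ be the ball of radius $j$ around $\Lambda_0$ in $M$, and put
\[
F=\Cov_{M,\theta}(T),\qquad F_j=\E_{M,\theta}\Cov_{M,\theta}(T\mid\text{spins outside }\Lambda_j).
\]
Let $\tilde\theta\in\Theta$ maximize the likelihood of the spins in $\Lambda_j$ given the other spins, using $Y_1,\dots,Y_r$. This is a concave problem that involves only boundedly many spins of each observation. Let $\hat F$ be the sample covariance of $T_1,\dots,T_r$, with eigenvalues truncated below at a small constant. Set
\begin{equation}\label{EqEst}
\hat\theta=\tilde\theta+\hat F^{-1}\Big(\frac{S_n}n-\frac{S_r}r\Big).
\end{equation}
Given a fixed histogram $q$ on $\R^p$, let $Q$ be the law of $\hat\theta+V/\sqrt n$ with $V\sim q$. On the exponentially unlikely event that these outputs leave $\Theta$, return any valid output.

\begin{prop}\label{PropUpper}
Uniformly over $(\Delta,\beta+1)$-bounded $M$ and $\|\theta\|_\infty\le1/2$,
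\begin{align*}
n\,\E(\hat\theta-\theta)(\hat\theta-\theta)^\top&=F^{-1}+(F_j^{-1}-F^{-1})/\rho+o(1),\\
\E\|Q-\Pi_n\|_{\TV}&=\E\|q-\N(Z,F^{-1})\|_{\TV}+o(1),
\end{align*}
where $Z\sim\N(0,(F_j^{-1}-F^{-1})/\rho)$. If $V$ is replaced by $\hat F^{-1/2}V$, the second line holds with $q$ replaced by the law of $F^{-1/2}V$.
\end{prop}

\begin{proof}
See Appendix \ref{AppUpper}.
\end{proof}

\subsection{Deducing the Applications}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
For the lower bounds, take the core with $\Lambda=\Lambda_R$ and one half-edge of strength $g_e=J_e$ for each edge $e$ leaving $\Lambda_R$. Let $\omega_e$ be the spin at the outer end of $e$. Since $\mu$ is a Gibbs measure, the law of $(\omega,y_\Lambda)$ under $\mu$ has the form $\nu$, and $D_\nu=D_R$.

Assumption \ref{AssCore} holds with $\bar\beta=\beta+1$. Indeed,
\[
1-\tanh\bar\beta\le2e^{-2\beta-2}<\tfrac12(1-\tanh^2\beta).
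\]
This gives $\tanh\bar\beta>1/2$ and $f_{\bar\beta}(2\beta)>\beta$. So the fixed point for $\bar\beta$ exceeds $2\beta$, and $g_*(\Delta,\bar\beta)>\beta$. The pairs in Corollary \ref{CorLower} lie in $\mc N_R$ for large $n$, which proves the lower bounds.

For the upper bounds, fix $j$. As $R\to\infty$, we have $(F,F_j)\to(I,I_j)$ uniformly over $\mc N_R$. Apply Proposition \ref{PropUpper} with $q$ nearly optimal for $\Psi(I,D_j/\rho)$, let $R\to\infty$, and then let $j\to\infty$. The two sets of bounds have the same limits by the continuity in Lemma \ref{LemPsi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmWorst}]
By Lemma \ref{LemTree}, $F(F_j^{-1}-F^{-1})\le s_j^2$ on $\mc W$, where $s_j\to s$. Use the rescaled form of Proposition \ref{PropUpper}, with a symmetric unimodal $q$ that is nearly optimal for $\psi(s_j/\sqrt\rho)$. By Lemma \ref{LemPsi} this $q$ does at least as well for all smaller variances. Letting $j\to\infty$ gives the upper bounds.

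If $m=0$, the only lower bound to prove is the classical local asymptotic minimax bound \cite[Theorem 8.11]{vdV} for an isolated spin. If $m>0$, take $\bar\beta=\beta$ and the core consisting of $o$, with no field and with $\Delta$ half-edges of strength $g\in(0,g_*)$. Let $\Omega=\{\pm(1,\dots,1)\}$ with equal weights. Then $I=1$ and $D_\nu=\sinh^2(\Delta g)$. Apply Corollary \ref{CorLower} and let $g\uparrow g_*$.
\end{proof}

\section{Non-Examples: When Lunch Is Free}\label{SecNon}

\begin{example}[Pure Phases]
A Gibbs measure is extremal exactly when its tail $\sigma$-field is trivial \cite{Geo}. Taking $T$ to be the indicator of a cylinder event, we see that $D=0$ for every $T$ exactly when $\mu$ is extremal. Uniqueness of the Gibbs measure is not needed, and neither is rapid mixing.
\end{example}

\begin{example}[The Assumption Is Necessary]
Suppose that $\mathsf{NP}\subset\mathsf{P/poly}$. By Stockmeyer's approximate counting theorem \cite{Sto}, polynomial-size circuits can then compute the probabilities $P_{M,0}(T=t)$ to within a factor $1\pm n^{-2}$. These determine the likelihood of $S_n$, as a function of $\theta$, to within a factor $1+O(1/n)$. The posterior can then be approximated with vanishing error without reading any observation. So whenever $D\ne0$, the conclusion of Theorem \ref{ThmMain} is equivalent to $\hyp$.
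\end{example}

\section{Examples: Lattices and Trees}\label{SecEx}

In both examples the couplings equal $\beta$, the fields vanish, and we assume $\hyp$.

\begin{example}[The Square Lattice]
Let $\beta$ be supercritical, $\mu=\frac12(\mu^++\mu^-)$ and $T=y_o$. By Yang's formula \cite{Yang}, $I=1$ and $I_\infty=1-(1-\sinh^{-4}2\beta)^{1/4}$. At $\beta=1/2$ this gives $D\approx4.9$. With the full data, the best variance is about $5.9$ times the Cram\'er--Rao bound and the posterior error is at least $0.36$. With a tenth of the data, the factor is about $50$.

If $T$ is instead the total spin in a box with $N$ sites, then $I$ has order $N^2$, while $I_\infty=o(N^2)$ by ergodicity of $\mu^\pm$. So the posterior error tends to $1$ as the box grows, even when $\rho=1$.
\end{example}

\begin{example}[The Regular Tree]
Let $\mu$ be the free-boundary measure on the $\Delta$-regular tree and $T=y_o$. Then $D=0$ if and only if $(\Delta-1)\tanh^2\beta\le1$ \cite{BRZ,EKPS}. The computational threshold near this measure is therefore the reconstruction threshold, which lies strictly beyond the uniqueness threshold.

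Below it, $D=0$ but $D_R>0$ for all finite $R$. Given $\epsilon>0$, we can thus choose $R$ so that $S_n$ and an $\epsilon$-fraction of the data give error at most $\epsilon$ on $\mc N_R$. On the same class, $S_n$ and $o(n)$ observations give error $1$. The escape suggested in \cite{JPS} does exist here: subsampling saves a large constant factor, but it cannot save a factor that grows with $n$.
\end{example}

\section{Discussion}\label{SecDisc}

The lower bounds take the worst case over models that agree near $\Lambda_0$. They leave room for algorithms that exploit a global property, such as ferromagnetism \cite{JS}. Three other limitations deserve comment.

\subsection{Lunch for Tall Data}

The models in Theorem \ref{ThmConv} are polynomially larger than $n$. Appendix \ref{AppTall} shows that, under the decision linear assumption from cryptography, the theorem holds for every $k>0$. Both applications then hold with the same constants when $n$ is an arbitrarily large power of $|M|$. We do not know whether $\hyp$ suffices in that regime.

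\subsection{Lunch with Other Control Variates}

The case $\rho=1$ covers all control variates that can be computed in polynomial time. For $\rho<1$, it matters that $S_n$ is the only summary supplied. The counts of all patterns on $\Lambda_{j+1}$ would be enough to compute \eqref{EqEst} with $r=n$.

\subsection{Lunch for Global Parameters}

We have kept $p$ and $\Lambda_0$ fixed. We do not know the exact price when the statistic involves the whole graph, as it does for an unknown inverse temperature.

\appendix

\section{Proof of Theorem \ref{ThmConv}}\label{AppConv}

Throughout the appendices the core is fixed, and constants may depend on it. We write $\mathsf G$ for any subset of $[-\frac1{10},\frac1{10}]$ that contains $0$ and has at most $\log n$ elements. Two sequences of laws are \emph{$c$-indistinguishable} if the acceptance probabilities of Boolean circuits of size $n^c$ differ by $o(1)$, uniformly over the circuits and all other parameters. The computational input to the proof is the next proposition, which is proved in Appendix \ref{AppEmbed}.

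\begin{prop}\label{PropTransfer}
Under the hypotheses of Theorem \ref{ThmConv}, there is a $k$ such that for every $c$ the following holds along an infinite sequence of $n$. For each $\tau\in\mathsf G^\Omega$ there is a law $\mc L_\tau$ on completions of size at most $n^k$. Each of these completions $M$ comes with a labelling $\omega(y)\in\{\pm1\}^\partial$ of its configurations and a law $\tilde P_M$ supported on $\{y:\omega(y)\in\Omega\}$. Moreover:
\begin{enumerate}[(i)]
\item For $M$ in the support of $\mc L_\tau$, the laws of $(\omega(y),y_\Lambda)$ under $P_{M,0}$ and $\tilde P_M$ are within $O(\|\tau\|_\infty)+o(1)$ of $\nu$, uniformly.
\item For $\theta\in\Theta$, the following are $c$-indistinguishable:
\begin{itemize}
\item $M\sim\mc L_\tau$, with $2n^2$ independent labelled draws from $P_{M,\theta}$;
\item $M\sim\mc L_0$, with $2n^2$ independent labelled draws from the law proportional to $\tilde P_M(y)\exp(\theta\cdot T(y)+\tau_{\omega(y)})$.
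\end{itemize}
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{ThmConv}]
Fix $\omega_0\in\Omega$, and let $\chi$ be the vector of indicators of the labels in $\Omega\setminus\{\omega_0\}$. Define
\[
K=I^{-1}\Cov_\nu(T,\chi),\qquad U=\chi-K^\top T,\qquad\Gamma=\Cov_\nu(U).
\]
Under $\nu$, the vectors $U$ and $T$ are uncorrelated, and the covariance of $(T,\chi)$ is invertible because $\nu$ has full support. Linear regression on $\chi$ is the same as conditioning on $\omega$. Computing the upper left block of the inverse covariance of $(T,\chi)$ by each of the two Schur complements therefore gives $I_\nu^{-1}=I^{-1}+K\Gamma^{-1}K^\top$. That is,
\begin{equation}\label{EqSchur}
D_\nu=K\Gamma^{-1}K^\top.
\end{equation}

\emph{Step 1: two experiments.} Let $L=L_n$ be integers tending slowly to infinity. Below, any estimate that is uniform over bounded $h$ is also uniform over $\|h\|_\infty\le L$, provided that $L$ grows slowly enough. Let $h=(u,v)$, with $u\in\R^p$ and $v\in\R^{\Omega\setminus\{\omega_0\}}$, have independent coordinates that are uniform on $L^{-1}\mathbb Z\cap[-L,L]$. Put $\theta_n=u/\sqrt n$ and $\tau=v/\sqrt n$, with $\tau_{\omega_0}=0$.

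In the \emph{real} experiment, $M_n\sim\mc L_\tau$ and the data come from $P_{M_n,\theta_n}$. Part (a) follows from Proposition \ref{PropTransfer}(i). In the \emph{tilted} experiment, $M\sim\mc L_0$ is independent of $h$ and the data come from
\[
\tilde P_{M,h}\propto\tilde P_M\exp\Big(\frac{u\cdot T+v\cdot\chi}{\sqrt n}\Big)=\tilde P_M\exp\Big(\frac{(u+Kv)\cdot T+v\cdot U}{\sqrt n}\Big).
\]
In either experiment, with expectations taken under the law generating the data, set
\[
A_n=\frac{I^{-1}}{\sqrt n}\sum_{i\le n}(T_i-\E T),\qquad Z_n=\frac{\sqrt n\,\Gamma^{-1}}r\sum_{i\le r}(U_i-\E U),
\]
and let $B_n=-KZ_n$ and $V_n=\sqrt n(\hat\theta-\theta_n)-A_n-B_n$.

\emph{Step 2: it suffices to treat the tilted experiment.} Fix $h$. A circuit can run the algorithm on the first $n$ draws and estimate $\E T$ and $\E U$ from $n^2$ further draws. This yields $(V_n,A_n,B_n)$ with error $O_P(n^{-1/2})$. These vectors have norm $O(\sqrt n)$, so $f$ and $g$ can be evaluated to accuracy $o(1)$ from tables of size $n^{O(p)}$. After rescaling $fg$ into $[0,1]$, the circuit accepts with that probability. Its size is at most $n^c$ for large $n$, where $c$ does not depend on $f$, $g$ or $h$, and its coins can be fixed by averaging. By Proposition \ref{PropTransfer}(ii), $\E[f(V_n)g(A_n,B_n)]$ differs by $o(1)$ between the two experiments. Taking $g=1$ gives the same for $\E f(V_n)$.

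\emph{Step 3: the unread observations.} We now work in the tilted experiment and condition on $M$. All estimates are uniform in $M$. By Proposition \ref{PropTransfer}(i) and a Taylor expansion,
\begin{equation}\label{EqMeans}
\sqrt n(\E_hT-\E_0T)=I(u+Kv)+o(1),\qquad\sqrt n(\E_hU-\E_0U)=\Gamma v+o(1).
\end{equation}
Suppose $\rho<1$, and let $h'=(u+Kv,0)$. We claim that the laws of $S_n-S_r$ under $h$ and $h'$ are $o(1)$ apart in total variation.

Let $\pi$ and $\pi'$ be the laws of $T$ under $h$ and $h'$. They live on a fixed finite subset of $\mathbb Z^p$, converge to the same positive limit, and differ by $O(n^{-1/2})$. By \eqref{EqMeans}, their means differ by $o(n^{-1/2})$. Hence $(n-r)(\pi-\pi')$ is within $o(\sqrt n)$ of the subspace
\[
\Big\{\delta:\ \sum_t\delta_t=0,\ \ \sum_tt\,\delta_t=0\Big\}.
\]
This subspace is rational, so the same vector is within $o(\sqrt n)$ of an integer point $\delta$ of it. Now consider the vector that counts how often each value of $T$ occurs among the unread observations. By the de Moivre--Laplace local limit theorem for the multinomial, its law under $h$ is within $o(1)$ of the translate by $\delta$ of its law under $h'$. Translation by $\delta$ does not change $S_n-S_r$, which proves the claim. We may therefore draw the unread observations under $h'$.

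\emph{Step 4: the conditional law of $h$.} Let $A^0$ and $Z^0$ be $A_n$ and $Z_n$ centred at $h=0$ instead. They are functions of $\mc O=(M,Y_1,\dots,Y_r,S_n)$. By \eqref{EqMeans},
\begin{equation}\label{EqShift}
A_n=A^0-u-Kv+o(1),\qquad Z_n=Z^0-v+o(1).
\end{equation}
In particular $V_n=\sqrt n\hat\theta-A^0+KZ^0+o(1)$. Up to $o(1)$, this is a function of $\mc O$ and the coins of the algorithm.

After Step 3, the log-likelihood ratio of $\mc O$ at $h$ against $0$ is
\[
(u+Kv)^\top IA^0-\tfrac12(u+Kv)^\top I(u+Kv)+\frac rn\Big(v^\top\Gamma Z^0-\tfrac12v^\top\Gamma v\Big)+o(1),
\]
where the error is deterministic. Writing $\|x\|_I^2=x^\top Ix$, the conditional law of $h$ given $\mc O$ is therefore proportional on the grid to
\[
\exp\Big(-\frac12\|A^0-u-Kv\|_I^2-\frac r{2n}\|Z^0-v\|_\Gamma^2+o(1)\Big).
\]
The vectors $A_n$ and $Z_n$ have bounded variances, so the centre of this Gaussian weight is within $O_P(1)$ of $h$. With probability tending to one, it thus lies inside the cube at distance at least $\sqrt L$ from the boundary. The mesh of the grid tends to zero. By convergence of Riemann sums and \eqref{EqShift}, the conditional law of $(A_n,Z_n)$ given $\mc O$ and the coins converges weakly, in probability, to $\N(0,I^{-1})\otimes\N(0,\Gamma^{-1}/\rho)$. Together with \eqref{EqSchur}, this proves \eqref{EqIndep}.
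\end{proof}

\section{Sets Whose Sizes Are Hidden}\label{AppHide}

For a Boolean circuit $C(\omega,x)$ with $\omega\in\{\pm1\}^\partial$, let $X_\omega=\{x:C(\omega,x)=1\}$. A \emph{pool} for $C$ consists of $2n^3$ independent uniform elements of $X_\omega$ for each $\omega\in\Omega$.

\subsection{Construction from a Worst-Case Assumption}

\begin{lemma}\label{LemHide}
Assume $\hyp$ and let $\ell=n^{10}$. For every $c$, along an infinite sequence of $n$, there are laws $\mc D_\tau$, $\tau\in\mathsf G^\Omega$, on circuits of size at most $\ell$ with the following properties.
\begin{enumerate}[(i)]
\item For $C$ in the support of $\mc D_\tau$, the set $X_\omega$ is empty for $\omega\notin\Omega$. For $\omega\in\Omega$, we have $|X_\omega|=N_C\,w_\omega e^{\tau_\omega}(1+O(n^{-4}))$, where $N_C>0$ does not depend on $\omega$.
\item The laws of $C$ together with a pool, under $\mc D_\tau$ and under $\mc D_0$, are $c$-indistinguishable.
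\end{enumerate}
\end{lemma}

\begin{proof}
Consider Boolean formulas described by $n$ bits, and fix a large constant $c'$. In a zero-sum game, the first player chooses a formula $\phi$ with exactly one solution and a formula $\phi'$ with none. The second chooses a circuit $\mathsf K$ of size $n^{c'}$, or its negation, and receives $\mathsf K(\phi)-\mathsf K(\phi')$.

Suppose that the value exceeds $n^{-9}$ for all large $n$. Then some mixture of circuits accepts every $\phi$ with probability at least $n^{-9}$ higher than it accepts any $\phi'$. Draw $O(n^{19})$ circuits from this mixture and threshold their average. By Hoeffding's inequality and a union bound over $2^n$ inputs, some choice of draws is correct on all of them. So polynomial-size circuits separate uniquely satisfiable formulas from unsatisfiable ones. Valiant and Vazirani \cite{VV} give a randomized reduction from satisfiability to this problem. Amplifying it and fixing its coins gives $\mathsf{NP}\subset\mathsf{P/poly}$, a contradiction.

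The value is therefore at most $n^{-9}$ for infinitely many $n$. For these $n$, let $\mathsf Y$ and $\mathsf N$ be the marginal laws of $\phi$ and $\phi'$ under an optimal strategy of the first player. No circuit of size $n^{c'}$ distinguishes $\mathsf Y$ from $\mathsf N$ with advantage above $n^{-9}$.

To sample from $\mc D_\tau$, make a list of $2n^8$ formulas for each $\omega\in\Omega$. Choose $k_\omega=\lceil n^8w_\omega e^{\tau_\omega}\rceil$ positions uniformly. Fill these independently from $\mathsf Y$ and the others independently from $\mathsf N$. The circuit $C$ stores the lists. It accepts $(\omega,x)$ when $\omega\in\Omega$ and $x$ consists of a position in the list of $\omega$ and a solution of the formula there, padded with zeros. It has size at most $n^{10}$, and $|X_\omega|=k_\omega$. This proves (i).

With probability $1-O(n^{-2})$, no position occurs twice in the pool. Condition on this event. In each list, the revealed positions are then a uniform tuple of distinct positions, holding independent draws from $\mathsf Y$ with their solutions. This part has a law that does not depend on $\tau$. Among the other positions, a uniform subset of size $k_\omega-2n^3$ holds draws from $\mathsf Y$, and the rest hold draws from $\mathsf N$.

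Increasing one $k_\omega$ by one thus changes a single unrevealed formula from $\mathsf N$ to $\mathsf Y$. By averaging, we can hardwire everything else, including the revealed solutions. For $c'$ large enough, it follows that a circuit of size $n^c$ has advantage at most $n^{-9}$ in detecting this change. We pass from $\mc D_0$ to $\mc D_\tau$ by $O(n^8)$ such changes, which proves (ii).
\end{proof}

\begin{remark}
The laws $\mathsf Y$ and $\mathsf N$ need not be efficiently samplable, and nobody needs to be able to find the solutions. They enter only as advice. This is why a worst-case assumption is enough.
\end{remark}

\subsection{Construction for Tall Data}\label{AppTall}

This subsection is not needed for Theorems \ref{ThmMain} and \ref{ThmWorst}, and its notation is local. As in \cite{BF}, let $q$ be a uniformly random $\lambda$-bit prime, and let $g$ generate a group of order $q$ with a nondegenerate symmetric bilinear pairing. Elements have unique, efficiently recognizable encodings, and all operations are efficient. The \emph{decision linear assumption} \cite{BBS} says that for uniform $a,b,x,y\in\mathbb F_q$, polynomial-size circuits given the group and $(g^a,g^b,g^{ax},g^{by},g^z)$ have negligible advantage in deciding whether $z=x+y$ or $z$ is uniform.

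\begin{lemma}
Under this assumption, the conclusion of Lemma \ref{LemHide} holds with $\ell=\lceil n^{k_0}\rceil$ for every $k_0>0$.
\end{lemma}

\begin{proof}
We hide the rank of a matrix in the exponent, as in \cite{NS}. The matrix $X$ with rows $(a,0,1)$, $(0,b,1)$, $(ax,by,z)$ has determinant $ab(z-x-y)$. Except with negligible probability, its rank is $2$ in the first case and $3$ in the second.

Let $\mc P(i,j)$ be the law of $(g^A,g^{A'})$, where $(A,A')$ is uniform among pairs of $5\times5$ matrices of ranks $i,j$ with $A'A=0$. Choose $A'$ uniformly of rank $2$, and let the columns of $K$ be a basis of its kernel. Set $A=KP_1XP_2$, where $P_1$ and $P_2$ are uniform of full rank and of sizes $3\times3$ and $3\times5$. This turns $g^X$ into a draw from $\mc P(\operatorname{rank}X,2)$. So $\mc P(3,2)$ is indistinguishable from $\mc P(2,2)$, and by transposition from $\mc P(2,3)$. Under $\mc P(3,2)$ and $\mc P(2,3)$, the set $\{g^\xi:A'\xi=0\}$ has size $q^3$ and $q^2$ respectively. Membership can be tested from $g^{A'}$ by the pairing. Uniform elements can be drawn from $g^A$, because the image of $A$ is the kernel of $A'$.

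Let $\lambda$ be a small power of $n$. For each $(\omega,t)\in\Omega\times\mathsf G$, generate an independent group conditioned on
\[
e^t\le\frac{q_{\omega,t}}{3\cdot2^{\lambda-2}}\le e^{t+n^{-4}}.
\]
By the prime number theorem with its classical error term, this event has probability of order $n^{-4}$. It can be checked from $q_{\omega,t}$, so advantages remain negligible. Use $\mc P(3,2)$ in the groups with $t=\tau_\omega$ and $\mc P(2,3)$ in the others. Let $X_\omega$ be the product of the sets attached to $(\omega,t)$, $t\in\mathsf G$, and of an integer interval of length $\lceil2^\lambda w_\omega\rceil\prod_{\omega'\ne\omega}\prod_tq_{\omega',t}^2$. Then $|X_\omega|$ is proportional to $\lceil2^\lambda w_\omega\rceil q_{\omega,\tau_\omega}$, which gives (i). The circuit has size polynomial in $\lambda\log n$, which is at most $\ell$. Changing one group at a time gives (ii).
\end{proof}

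\section{Encoding Circuits in Ising Models}\label{AppEmbed}

We use the following gadget.

\begin{lemma}[{\cite[Definitions 6--7 and Lemma 9]{Cai}}]\label{LemGadget}
Let $(\Delta-1)\tanh\bar\beta>1$. There is $\gamma\in(0,1)$ such that, for all $t\in\mathbb N$ and $\epsilon>0$, there is a graph $\mathsf H$ of maximum degree at most $\Delta$ and size polynomial in $t$ and $1/\epsilon$ with the following properties. It has $t$ \emph{terminals} of degree at most $\Delta-1$, and a \emph{phase} map $\sigma:\{\pm1\}^{\mathsf H}\to\{\pm1\}$. Under the Ising law $P_{\mathsf H}$ with couplings $-\bar\beta$ and no field, for all $z\in\{\pm1\}$ and $\eta\in\{\pm1\}^t$,
\begin{equation}\label{EqGadget}
e^{-\epsilon}\le\frac{P_{\mathsf H}(\sigma=z,\ \text{terminal spins}=\eta)}{\frac12\prod_{i\le t}\frac12(1+\gamma z\eta_i)}\le e^\epsilon.
\end{equation}
\end{lemma}

We have kept only the positive terminals of \cite{Cai}. The two terminal probabilities $q^\pm$ there do not depend on $\epsilon$, and spin-flip symmetry forces $q^++q^-=1$. So we may take $\gamma=q^+-q^-$. Let $P^*_{\mathsf H}$ be $P_{\mathsf H}$ divided by the ratio in \eqref{EqGadget}. Under $P_{\mathsf H}^*$ the phase is uniform, and the terminals are exactly independent given the phase.

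\begin{proof}[Proof of Proposition \ref{PropTransfer}]
We turn each circuit $C$ from Appendix \ref{AppHide} into a completion $M_C$ of size $\ell^{O(1)}$, and let $\mc L_\tau$ be the law of $M_C$ for $C\sim\mc D_\tau$. The exponent will not depend on $c$.

\emph{Step 1: a quadratic penalty.} Fix a universal circuit made of NAND gates with bounded fan-out. Its inputs are $\omega$, $x$ and the bits $C_i\in\{\pm1\}$ that describe $C$. Unused bits of $x$ are required to take a fixed value. Write $z\in\{\pm1\}^N$ for the values of its wires, where $\ell\le N\le\ell^{O(1)}$.

For $a,b,d\in\{0,1\}$, the integer $ab-2ad-2bd+3d$ vanishes if $d=ab$ and is positive otherwise. Add four times this penalty for each gate, with $d$ the negated output. Also add $1-z_{\rm out}$ for the output wire, and $1-C_iz_i$ for each description wire. The sum $\mc E_C(z)$ is a quadratic polynomial with integer coefficients, and each wire occurs in $O(1)$ terms, whose coefficients are $O(1)$. Call $z$ \emph{valid} if $\mc E_C(z)=0$. The valid $z$ correspond bijectively to the pairs $(\omega,x)$ with $x\in X_\omega$, and $\mc E_C(z)\ge1$ otherwise.

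\emph{Step 2: the model.} Take one gadget for each wire, with $\epsilon=N^{-2}$ and $t=O(N)$, and identify $z_i$ with the phase of gadget $i$. The label $\omega(y)$ is the vector of phases of the wires carrying $\omega$. Each terminal will be used at most once. We first describe an \emph{ideal} law $P^*_{C,\theta}$, in which each gadget carries the weight $P^*_{\mathsf H}$ and irrational parameters are allowed.

Sum out the terminals given the phases. An edge with coupling $\pm\bar\beta$ between terminals of gadgets $i$ and $i'$ contributes
\[
\cosh\bar\beta\pm\gamma^2z_iz_{i'}\sinh\bar\beta\ \propto\ e^{\pm\kappa z_iz_{i'}},\qquad\tanh\kappa=\gamma^2\tanh\bar\beta.
\]
A field $\pm\atanh(\gamma\tanh\bar\beta)$ on a terminal similarly contributes a multiple of $e^{\pm\kappa z_i}$. Use $\lceil N/\kappa\rceil$ such edges or fields for each unit of each term of $\mc E_C$. This produces the factor $e^{-N'\mc E_C(z)}$, where $N'=\kappa\lceil N/\kappa\rceil\ge N$.

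For each $e\in\partial$, attach a complete $(\Delta-1)$-ary tree of depth $j$, with couplings $\bar\beta$, whose leaves are terminals of the gadget of $\omega_e$. Its root has effective field $x_j\omega_e$, where $x_0=\atanh\gamma$ and $x_{i+1}=(\Delta-1)f_{\bar\beta}(x_i)$. By symmetry, its normalizing factor does not depend on $\omega_e$. By Assumption \ref{AssCore}, a fixed $j$ gives $f_{\bar\beta}(x_j)>|g_e|$. We can therefore join the root to $v(e)$ with a coupling $J'_e\in(-\bar\beta,\bar\beta)$ satisfying $\tanh J_e'\tanh x_j=\tanh g_e$. Altogether,
\begin{equation}\label{EqIdeal}
P^*_{C,\theta}(z,y_\Lambda)\propto\exp\Big(-N'\mc E_C(z)+H_\Lambda(y)+\sum_eg_e\omega_ey_{v(e)}+\theta\cdot T(y)\Big).
\end{equation}

The actual model $M_C$ uses the weights $P_{\mathsf H}$ and rounds the irrational parameters to $O(\log N)$ bits. It is a completion of size $\ell^{O(1)}$. It depends on $C$ only through the signs of the fields on the description gadgets. We have
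\[
P_{M_C,\theta}\propto\varrho\,P^*_{C,\theta},\qquad|\log\varrho|\le2/N,
\]
where $\varrho$ is the product of the $N$ gadget ratios and the rounding factors. By \eqref{EqIdeal}, invalid $z$ have total probability $O(2^Ne^{-N})$. Let $\tilde P_{M_C}$ be $P_{M_C,0}$ conditioned on validity. Part (i) now follows from \eqref{EqIdeal} and Lemma \ref{LemHide}(i).

\emph{Step 3: sampling given the phases.} Under the ideal law, given a valid $z$, the following pieces are independent:
\begin{itemize}
\item each pair of joined terminals, whose law depends on two coordinates of $z$;
\item the core together with its trees and their leaves, whose law depends on $\omega$;
\item each remaining terminal, whose law depends on one coordinate of $z$.
\end{itemize}
For the last item, note that $C_i=z_i$ on the description wires. Given all these pieces, the rest of each gadget is drawn independently from $P_{\mathsf H}$ conditioned on its phase and terminals.

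We can therefore write the configuration as $y=\Phi(z,\xi)$, where neither the map $\Phi$ nor the law of the random seed $\xi$ depends on $C$ or $z$. For fixed $\xi$, each spin and each factor of $\varrho$ depends on only $O(1)$ coordinates of $z$. So for fixed $\xi$, a polynomial-size circuit of lookup tables computes $y$, and computes $\varrho(y)$ to within $2^{-n}$. No efficient sampler for the gadgets is required.

\emph{Step 4: one simulator for both experiments.} Fix $\theta$ and $\tau$, and suppose we are given $C$ and a pool. Let $\mc Z_\theta(\omega)$ be the sum over $y_\Lambda$ of the right side of \eqref{EqIdeal} at a valid $z$. Draw $\omega\in\Omega$ with probability proportional to $w_\omega e^{\tau_\omega}\mc Z_\theta(\omega)$. Take an unused $x\in X_\omega$ from the pool, compute the wire values $z$, and set $y=\Phi(z,\xi)$ with a fresh seed. Accept $(y,\omega)$ with probability $\varrho(y)/2$. Allow $n$ trials for each of the $2n^2$ required draws, so that failure has exponentially small probability.

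An accepted draw has law proportional to
\[
\tilde P_{M_C}(y)\,e^{\theta\cdot T(y)}\,\frac{w_\omega e^{\tau_\omega}}{|X_\omega|},\qquad\omega=\omega(y).
\]
Up to a factor $1+O(n^{-4})$, the last ratio is constant if $C\sim\mc D_\tau$ and is proportional to $e^{\tau_\omega}$ if $C\sim\mc D_0$. The same simulator thus produces the first experiment of (ii) from $\mc D_\tau$ and the second from $\mc D_0$, with total variation error $O(n^{-2})$.

Finally, compose the simulator with a distinguishing circuit of size $n^c$. All of the auxiliary randomness is independent of $C$ and the pool, so it can be fixed without reducing the advantage. What remains is a circuit of polynomial size. Lemma \ref{LemHide}(ii), with a larger value of $c$, proves (ii).
\end{proof}

\section{Analysis of the Algorithm}\label{AppUpper}

Consider models with fixed bounds on their degrees and parameters. For $\theta\in\Theta$, every configuration on $\Lambda_0$ has probability bounded below, given any values of the other spins. Hence the covariance of $T$, with or without conditioning on spins outside $\Lambda_0$, lies between two fixed positive multiples of the identity. Its third cumulants are also bounded.

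\begin{lemma}\label{LemBvM}
Let $A_n=F^{-1}(S_n-n\E T)/\sqrt n$. Uniformly over such models and $\|\theta\|_\infty\le1/2$,
\[
\E\big\|\Pi_n-\N\big(\theta+A_n/\sqrt n,\ F^{-1}/n\big)\big\|_{\TV}\to0.
\]
\end{lemma}

\begin{proof}
The log-likelihood ratio of $\theta+t/\sqrt n$ against $\theta$ is $t^\top FA_n-\frac12t^\top Ft+O(|t|^3/\sqrt n)$. Throughout $\Theta$, it is at most $c_1|t||A_n|-c_2|t|^2$ for positive constants $c_1,c_2$. The vector $A_n$ is uniformly tight, and the prior density is continuous and positive. Dominated convergence gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropUpper}]
Let $W_i$ be $T_i$ minus its conditional mean given the spins of $Y_i$ outside $\Lambda_j$. The $W_i$ are independent, bounded and centred, with $\Cov(W_i)=\Cov(W_i,T_i)=F_j$.

The average conditional log-likelihood is uniformly strongly concave, and its gradient at $\theta$ is $\bar W=r^{-1}\sum_{i\le r}W_i$. So $|\tilde\theta-\theta|=O(|\bar W|)$, and $\tilde\theta$ is interior except with exponentially small probability. The Hessian is Lipschitz, and at $\theta$ it equals $-F_j+O(n^{-1/2})$ in $L^4$. Hence $\tilde\theta-\theta=F_j^{-1}\bar W+O(1/n)$ in $L^2$. It is enough to compute $\tilde\theta$ to accuracy $1/n$, which takes polynomial time.

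Since also $\hat F^{-1}=F^{-1}+O(n^{-1/2})$ in $L^4$, we obtain $\sqrt n(\hat\theta-\theta)=A_n+B_n+o(1)$ in $L^2$, where $A_n$ is as in Lemma \ref{LemBvM} and
\[
B_n=\frac{\sqrt n}r\sum_{i\le r}\big(F_j^{-1}W_i-F^{-1}(T_i-\E T)\big).
\]
Each summand is uncorrelated with $T_i$ and has covariance $F_j^{-1}-F^{-1}$. This proves the first formula.

By Lemma \ref{LemBvM}, $\E\|Q-\Pi_n\|_{\TV}=\E\|q-\N(-B_n,F^{-1})\|_{\TV}+o(1)$. The integrand is a bounded Lipschitz function of $B_n$, so the central limit theorem for bounded summands gives the second formula. For the rescaled version, apply $\hat F^{1/2}$ to both measures and use $\hat F-F\to0$.
\end{proof}

\section{Auxiliary Bounds}

\subsection{Boundary Influence}

\begin{lemma}\label{LemTree}
Let $x_0=\infty$, $x_{i+1}=(\Delta-1)f_\beta(x_i)$ and $\alpha_j=\Delta f_\beta(x_j)$. On $\mc W$ we have $F/F_j\le1+s_j^2$, where $s_j=\sinh\alpha_j\to s$.
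\end{lemma}

\begin{proof}
Given the spins outside $\Lambda_j$, write the conditional mean of $y_o$ as $\tanh H$. By Weitz's identity \cite{Weitz}, stated for general two-spin systems in \cite[Lemma 4]{ZLB}, this equals the mean at the root of the tree of self-avoiding walks from $o$. In that tree, leaves that close a cycle have fixed spins that do not depend on the conditioning. Copies of conditioned vertices have depth at least $j+1$.

A child with effective field $x$ and coupling $J$ adds $f_J(x)\in[-\beta,\beta]$ to the field of its parent. The function $|f_J'|$ is even and nonincreasing in $|x|$, so
\[
|f_J(x)-f_J(x')|\le2f_\beta(|x-x'|/2).
\]
By induction up the tree, $H$ lies in an interval $[c-\alpha_j,c+\alpha_j]$ that does not depend on the conditioning.

Write $\E y_o=\tanh h$, so that $F=\cosh^{-2}h$. A random variable in $[t_-,t_+]$ with mean $t$ has variance at most $(t_+-t)(t-t_-)$. Therefore
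\[
F-F_j=\Var(\tanh H)\le\frac{\sinh(\alpha_j+c-h)\sinh(\alpha_j-c+h)}{\cosh(c+\alpha_j)\cosh(c-\alpha_j)}\,F\le F\tanh^2\alpha_j.
\]
The last step uses that the numerator is $\sinh^2\alpha_j-\sinh^2(c-h)$ and the denominator is $\cosh^2\alpha_j+\sinh^2c$.
\end{proof}

\subsection{Guessing a Gaussian}

\begin{lemma}\label{LemPsi}
The expectation in the definition of $\Psi$ is continuous in $(I,D)$, uniformly in $q$, and the infimum may be restricted to histograms. For $\psi(t)$ it may be restricted to symmetric unimodal histograms, and for each of these the expectation is nondecreasing in $t$. The bounds \eqref{EqPsi} hold.
\end{lemma}

\begin{proof}
For continuity, write $Z=D^{1/2}Z_0$ with $Z_0$ standard normal and use the triangle inequality. Next, one minus the total variation distance is the integral of the minimum of the two densities. This depends only on the absolutely continuous part of $q$, and it is monotone and $L^1$-continuous in that part. So histograms suffice.

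Let $p=1$ and let $\varphi$ be the standard normal density. The expected overlap is
\[
\int_0^\infty\int_{\{q>\lambda\}}\mathbb P\big(\varphi(y-tZ_0)>\lambda\big)\,dy\,d\lambda.
\]
The integrand is even and nonincreasing in $|y|$. Replacing each level set of $q$ by a centred interval of the same length therefore cannot reduce the overlap. For such $q$, the overlap of each level set with the corresponding level set of $\varphi(\cdot-x)$ is nonincreasing in $|x|$. This gives the monotonicity in $t$.

By symmetry and the triangle inequality,
\[
\psi(t)\ge\tfrac12\E\|\N(tZ_0,1)-\N(-tZ_0,1)\|_{\TV}=\mathbb P(0<Z_1<t|Z_0|)=\frac{\arctan t}\pi,
\]
where $Z_1$ is an independent standard normal. The choice $q=\N(0,1)$ gives the upper bound in the same way. Finally, the interval $[tZ_0-\sqrt t,\,tZ_0+\sqrt t]$ has expected $q$-mass at most $t^{-1/2}$, while its mass under $\N(tZ_0,1)$ tends to one. So $\psi(t)\to1$.
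\end{proof}

\end{document}
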